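# Minimax Hellinger rates for smooth unimodal densities in several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a density on $\mathbb R^d$, $d\ge2$, whose upper level sets are convex and whose square root is Hölder of order $\alpha>1$. The density is either supported in a ball of given radius or bounded by a negative power of the distance to an unknown point. When the constants defining these classes are large enough, we determine the minimax rates for the squared Hellinger loss. They are exact, logarithms included, except at one value of the parameters where a factor $\log n$ is left open. A single estimator attains all the upper bounds. For compact support and $1<\alpha<2$, the rate is $n^{-4\alpha/((d+3)\alpha+2)}$. It is faster than under smoothness alone or unimodality alone, which never happens for compactly supported densities on the line.

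**MSC2020 subject classifications:** 62G07, 62C20, 41A46.

**Keywords and phrases:** Hellinger loss, metric entropy, minimax rates, quasi-concavity, shape constraints.

**Contents**

1. Introduction
2. Minimax rates under compact support
3. Mixing shape, smoothness and tail constraints
4. Proofs

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with a common unknown density $f$ on $\mathbb R^d$. We measure errors with the Hellinger distance $h$, and the difficulty of a class $\mathscr F$ of densities by its minimax risk:

$$h^2(f_1,f_2)=\frac12\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2,\qquad \mathcal R(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\big[h^2(f,\hat f)\big].$$

When $\sqrt f$ has smoothness $\alpha$ and is supported in a given ball, this risk is of order $n^{-2\alpha/(2\alpha+d)}$, see [Bir86]. Does it decrease faster if we also know the shape of $f$?

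On the line, the usual answer is no, and it goes back to [Kie82]. Sart [Sar24] found an exception. For $d=1$ and $\alpha>1$, he proved that unimodality leaves the rate unchanged when the support is compact. Under polynomial tails, however, it combines with smoothness to give a better rate than either assumption alone. The rate of the compact case is never recovered, whatever the power in the tails.

We address the same question for $d\ge2$. We call a function *unimodal* if it is quasi-concave, that is, if all its upper level sets are convex. Log-concave densities, $s$-concave densities and elliptical densities with a decreasing generator are unimodal. Estimation under such constraints was studied in [Sag82, Pol98]. In regression and without smoothness, [MPJM20] shows that the rate for $d\ge4$ is that of bounded convex regression on a ball. Much more is known under log-concavity [KS16, KDR19]. In particular, [FGKS21] proves that Hölder smoothness improves the rate of the log-concave maximum likelihood estimator when $d=3$, by taming the density near the boundary of its support. We know of no earlier minimax result for smooth quasi-concave densities when $d\ge2$.

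The answer differs from the univariate one in three respects.

First, no tails are needed for the two constraints to reinforce each other. For compactly supported densities and $\alpha>1$, unimodality improves the rate if and only if $\alpha<2$. The rate is then $n^{-4\alpha/((d+3)\alpha+2)}$. Convexity of the level sets acts as two derivatives along them, while the smoothness $\alpha$ is retained across them.

Second, polynomial tails may be free of charge. When $1<\alpha\le2$ and $\sqrt f$ decays like $|x|^{-q}$ with $q$ large enough, the rate is exactly that of the compact case.

Third, the single exponent of [Sar24] splits into four. We identify the relevant one for all $d\ge2$, $\alpha>1$ and $q>d/2$, and show that a factor $\log n$ appears at the transitions. Our bounds match except at $(d,\alpha,q)=(6,2,4)$, where they differ by $\log n$.

The main difficulty is the upper bound. The univariate proof relies on the summability of the wavelet coefficients of a monotone function. Here the gain comes from thin cells that follow unknown level sets, and neither the gradient nor the curvature is bounded below. We use two descriptions of the function. One records a sparse family of level sets and lets smoothness fill the gaps. The other, needed when $d\le3$, records the function on random lines and rebuilds it by convex hulls.

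Unlike [Sar24], we consider only Hölder smoothness rather than the full Besov scale. Our estimator is obtained by model selection, and we make no computational claim.

Sections 2 and 3 contain the statements, and Section 4 the proofs. Throughout, $n\ge2$, $d\ge2$ and $\alpha>1$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The constants $c,c_1,\dots$ and those implicit in $\lesssim$ and $\asymp$ never depend on $n$. We set

$$s=\frac1\alpha+\frac{d-1}2 .$$

## 2. Minimax rates under compact support

### 2.1. The classes

With $k=\lceil\alpha\rceil-1$, the Hölder seminorm of a $k$ times differentiable function $g$ is

$$[g]_\alpha=\max_{|\beta|=k}\ \sup_{x\ne y}\frac{|\partial^\beta g(x)-\partial^\beta g(y)|}{\|x-y\|_\infty^{\alpha-k}} .$$

For $q\in(d/2,\infty]$ and $R,M>0$, let $\mathscr U^\alpha_q(R,M)$ be the set of unimodal densities $f$ such that $[\sqrt f]_\alpha\le R$ and, for some $\mu\in\mathbb R^d$ and all $x$,

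$$\sqrt{f(x)}\le\begin{cases}M(1+|x-\mu|)^{-q}&\text{if }q<\infty,\\ M\,\mathbb 1_{|x-\mu|\le M}&\text{if }q=\infty.\end{cases}$$

The point $\mu$ is unknown. The restriction $q>d/2$ means that the envelope is square integrable. For bounded unimodal densities on the line, this condition is equivalent, up to constants, to the weak tail dominance condition of [Sar24] with $\theta=1/(2q)$.

For $K\ge1$, we denote by $\mathcal Q_\alpha(K)$ the set of unimodal functions $G:[0,1]^d\to[0,1]$ with $[G]_\alpha\le K$.

### 2.2. Minimax risk

**Theorem 2.1.** *For $R$ and $M$ large enough,*

$$\mathcal R\big(\mathscr U^\alpha_\infty(R,M)\big)\asymp\begin{cases}n^{-4\alpha/((d+3)\alpha+2)}&\text{if }1<\alpha\le2,\\ n^{-2\alpha/(2\alpha+d)}&\text{if }\alpha\ge2.\end{cases}$$

For $1<\alpha<2$, the first exponent is larger than $2\alpha/(2\alpha+d)$, so the rate beats that of smoothness alone. The exponent is also strictly increasing in $\alpha$. Since the class defined by unimodality and the envelope alone contains the classes of all lower smoothness, the rate beats that of unimodality alone too.

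Behind the theorem is the following entropy estimate.

**Proposition 2.2.** *Let $1<\alpha\le2$. As $\varepsilon\to0$, the logarithm of the $\varepsilon$-covering number of $\mathcal Q_\alpha(1)$ in $\mathbb L^2$ is of order $\varepsilon^{-1/\alpha-(d-1)/2}$.*

This is the entropy of an anisotropic Hölder ball with indices $(\alpha,2,\dots,2)$, although the directions of anisotropy depend on the function and on the point.

## 3. Mixing shape, smoothness and tail constraints

For $d/2<q<\infty$, we define

$$\gamma_1=\begin{cases}\dfrac{4\alpha}{(d+3)\alpha+2}&\text{if }\alpha\le2,\\[2mm] \dfrac1{2\alpha+d}\Big(2\alpha-\dfrac{d(\alpha-2)}{q+2}\Big)&\text{if }\alpha>2,\end{cases}$$

$$\gamma_2=\frac{4\alpha(q+1)-2d(\alpha-1)}{(4\alpha+d+1)(q+1)-(d-1)(\alpha-1)},\qquad \gamma_3=\frac{(4\alpha+2)q-2(d-1)\alpha}{(4\alpha+d+1)q-(d-1)\alpha},$$

and, only when $\alpha>2$,

$$\gamma_4=\frac1{2\alpha+d}\Big(2\alpha-\frac{(\alpha-2)(\alpha(d-1)-q)}{\alpha+q(\alpha-1)}\Big).$$

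Let $\gamma$ be the smallest of these three or four numbers. We put $\kappa=0$ if exactly one of them equals $\gamma$, and $\kappa=1$ otherwise. When $q=\infty$, $\gamma$ is the exponent of Theorem 2.1 and $\kappa=0$. Finally, $\bar\kappa=\kappa$, except that $\bar\kappa=2$ when $(d,\alpha,q)=(6,2,4)$.

**Theorem 3.1.** *There is an estimator $\hat f$, whose construction involves only $n$ and $d$, such that for all $\alpha>1$, $q\in(d/2,\infty]$ and $R,M>0$,*

$$\sup_{f\in\mathscr U^\alpha_q(R,M)}\mathbb E\big[h^2(f,\hat f)\big]\le c\,n^{-\gamma}(\log n)^{\bar\kappa},$$

*where $c$ depends only on $d,\alpha,q,R,M$.*

**Theorem 3.2.** *Let $\alpha>1$ and $q\in(d/2,\infty]$. There are $c,R_0>0$ depending only on $d,\alpha,q$, and $M_0$ depending only on $d,q$, such that for $R\ge R_0$ and $M\ge M_0$,*

$$\mathcal R\big(\mathscr U^\alpha_q(R,M)\big)\ge c\,n^{-\gamma}(\log n)^{\kappa}.$$

When $d\in\{2,3\}$, there is a single transition. For finite $q$ and large $R,M$,

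$$\mathcal R\big(\mathscr U^\alpha_q(R,M)\big)\asymp\begin{cases}n^{-\gamma_1}&\text{if }q>q^\star,\\ n^{-\gamma_1}\log n&\text{if }q=q^\star,\\ n^{-\gamma_2}&\text{if }q<q^\star,\end{cases}\qquad q^\star=\frac d2+\frac{2+d/\alpha}{d-1}.\tag{3.1}$$

Setting $d=1$ formally gives $q^\star=\infty$, and $\gamma_2$ becomes the exponent of [Sar24, Theorem 3.2] for $p=\infty$ and $\theta=1/(2q)$. This explains why only one regime is visible on the line.

The other exponents occur in higher dimensions. When $d\ge4$ and $q$ is close to $d/2$, the smallest is $\gamma_3$, which is then close to $2/(d+1)$. When $(d,\alpha,q)=(10,10,7)$, it is $\gamma_4$. If $\alpha\le2$, the limits of $\gamma_2$ and $\gamma_3$ as $q\to\infty$ exceed $\gamma_1$. Light enough polynomial tails then cost nothing, in any dimension $d\ge2$.

All four exponents come from one optimization problem. Suppose that $\sqrt f$ drops by $b=L^{-q}$ across a spherical layer of radius $L$ and thickness $T$. A perturbation of height $a$ needs a width $u=a^{1/\alpha}$ to be smooth. It moves the level sets by $r=aT/b$. To keep them nested and convex, it needs a width $r$ across the layer and $\sqrt{Lr}$ along it. It is undetectable when $na^2$ times its volume is at most one.

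Accordingly, we associate with a triple $(L,T,a)$ of positive numbers the quantities

$$b=L^{-q},\quad u=a^{1/\alpha},\quad r=aT/b,\quad V=a^2TL^{d-1},$$

$$v_1=u^d,\qquad v_2=u(Lr)^{(d-1)/2},\qquad v_3=r(Lr)^{(d-1)/2}.$$

We call the triple *admissible* if

$$b^{1/\alpha}\le T\le L,\qquad a\le b,\qquad na^2\max\{v_1,v_2,v_3\}\le1.\tag{3.2}$$

When $q=\infty$, we require $L=T=b=1$. The number $V$ is the squared error obtained by filling the layer with such perturbations. We shall see that its maximum is $n^{-\gamma}$.

## 4. Proofs

### 4.1. The admissible triples

Let $\Pi$ be the set of $\xi=(x,y,z)$ such that $(n^x,n^y,n^{-z})$ is admissible. It is a polyhedron that does not depend on $n$, and $V=n^{-\lambda(\xi)}$ with $\lambda(\xi)=2z-y-(d-1)x$.

**Lemma 1.** *The minimum of $\lambda$ on $\Pi$ is $\gamma<1$. It is attained on a polytope $F$ of dimension $\bar\kappa$, on which $x$ is not constant if $\kappa=1$. Moreover, for any family of admissible triples whose pairs $(\log_2L,\log_2a)$ are at mutual distance at least one,*

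$$\sum V\,\log^3(2+r/u)\lesssim n^{-\gamma}(\log n)^{\bar\kappa}.\tag{4.1}$$

*Proof.* Admissible triples satisfy $u<1\le L$. We say that $v_i$ is active if $na^2v_i=1$. On the half-line $L=T=1$ we have $r<u$, and the smallest value of $\lambda$ is

$$\max\{2\alpha/(2\alpha+d),\ 2/(2+s)\}.$$

It is reached at a vertex $\xi_0$. This identifies $F$ when $q=\infty$.

Let $q<\infty$. On $\Pi$ we have $0\le x\le z/q$ and $\lambda\ge(2-d/q)z$. The sublevel sets of $\lambda$ are thus bounded, and $F$ is the convex hull of the optimal vertices. We list the vertices other than $\xi_0$. At each of them $L>1$ and three independent constraints are equalities.

* If $r<u$, then $v_3<v_2$, and $a<b$ because $a=b$ would give $r=T\ge u$. So $v_1,v_2$ are active and $T\in\{L,b^{1/\alpha}\}$. With $z=\alpha\zeta$, this gives
$$(2\alpha+d)\zeta=1,\qquad(1+q)x+y=(\alpha-2)\zeta .$$
There is a solution with $x>0$ only if $\alpha>2$. We find $\lambda=\gamma_1$ for $y=x$, and $\lambda=\gamma_4$ for $y=-qx/\alpha$.
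* If $r=u$, then $v_1<v_2=v_3$, and $a=b$ is equivalent to $T=b^{1/\alpha}$. So $v_2,v_3$ are active and $T\in\{L,b^{1/\alpha}\}$. This gives
$$qx+y=(\alpha-1)\zeta,\qquad(4\alpha+d+1)\zeta=2+(d-1)x .$$
We find $\lambda=\gamma_2$ for $y=x$, and $\lambda=\gamma_3$ for $y=-qx/\alpha$.
* If $r>u$, then $v_1<v_2<v_3$. So $v_3$ is active, $a=b$ and $T=L$, whence $\lambda=1$.

These points are distinct and belong to $\Pi$. If $\alpha\le2$, then $\lambda(\xi_0)=\gamma_1$ and $v_2$ is active at $\xi_0$. If $\alpha>2$, then $\lambda(\xi_0)>\gamma_1$. Hence $\min\lambda=\gamma$, $v_2$ is active on $F$, and $F$ is a point exactly when $\kappa=0$.

When $v_2$ is active, $a$ is determined by $(L,T)$ and

$$V^{2+s}=n^{-2}\,T^{3+s-d}\,L^{(d-1)(1+s-q)}.\tag{4.2}$$

The exponent of $T$ vanishes only for $(d,\alpha)=(6,2)$. In every other case a point of $F$ is determined by $x$, which gives the assertions on $F$. For $(d,\alpha)=(6,2)$, the three candidate vertices have the distinct abscissas $0$, $2/(15q+10)$ and $4/(15q-10)$. A tie then occurs only for $q=4$, and $F$ is a triangle.

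By Hoffman's error bound for linear inequalities [Hof52], $\lambda\ge\gamma+c\operatorname{dist}(\cdot,F)$ on $\Pi$. With $t=(\log n)\operatorname{dist}(\xi,F)$, we get $V\le n^{-\gamma}e^{-ct}$. Since $\log(r/u)$ is a linear function of $(\log n)\xi$ and $r\le u$ on $F$, we also have $\log(2+r/u)\lesssim1+t$. For $j\ge1$, the number of members of the family with $t\le j$ is $\lesssim j^3(\log n)^{\dim F}$. Summing over $j$ gives (4.1). □

We can now check (3.1). Let $d\le3$. The vertex of $\gamma_4$ is not optimal: from it one can increase $T$ with $L$ fixed and $v_2$ active, which increases (4.2). Along the edge where $v_2,v_3$ are active, the slope of $\lambda$ in $x$ is

$$q-\frac{(d-1)(3\alpha+d)}{4\alpha+d+1}>0 .$$

The abscissas of the vertices of $\gamma_1,\gamma_2,\gamma_3$ are increasing in this order, so $\gamma_3>\gamma_2$. Finally, for $T=L$, the right-hand side of (4.2) is $n^{-2}L^{(d-1)(q^\star-q)}$. This compares $\gamma_1$ with $\gamma_2$.

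### 4.2. Proof of Theorem 3.1

A *code* on a class of functions is a map with finite range. Its *cost* is the logarithm of the number of its values, and two functions with the same image are *twins*. When several codes are used jointly, their costs add up.

We need three lemmas, which are proved in Sections 4.3 to 4.5. Their constants depend only on $d$ and $\alpha$, and not on $K$. In the first one, a *tree* is a family of dyadic subcubes of $[0,1]^d$ that is stable under taking parents.

**Lemma 2.** *Let $K\ge1$. Consider a class of functions $G:[0,1]^d\to[0,1]$ with $[G]_\alpha\le K$, each endowed with a tree of at most $m$ cubes. There is a code of cost $\lesssim m$ whose twins have the same tree, and differ by $\lesssim K\ell^\alpha$ on each of its cubes of side $\ell$. This also holds for $d=1$.*

With the full tree, we obtain the classical bound of [KT61]: a uniform accuracy of order $\eta\le1$ costs $\lesssim(K/\eta)^{d/\alpha}$.

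**Lemma 3.** *Let $0<\rho\le\eta\le1$ and $w=(\eta/K)^{1/\alpha}$. Put $\omega=1$ if $d\ge4$, and $\omega=1/4$ if $d\le3$. There is a code on $\mathcal Q_\alpha(K)$ of cost*

$$\lesssim\eta^{-1}\rho^{-(d-1)/2}\min\{1,\rho/w\}^\omega\tag{4.3}$$

*whose twins satisfy $|\{|G_1-G_2|>c\eta\}|\lesssim\rho/\eta$. If $d\ge4$ and $\rho\in\{\eta K^{-1/\alpha},w^2\}$, it can be chosen so that $\|G_1-G_2\|_\infty\le c\eta$.*

**Lemma 4.** *Let $d\in\{2,3\}$ and $0<\eta\le1$. There is a code on $\mathcal Q_\alpha(K)$ of cost $\lesssim K^{1/\alpha}\eta^{-s}$ whose twins satisfy $\|G_1-G_2\|_2\lesssim\eta$.*

**Step 1: a code for each scale.** For $L\in\{1,2,4,\dots\}$, put

$$b=L^{-q},\qquad K=L^\alpha/b,\qquad N=nb^2L^d .$$

When $q=\infty$, we only consider $L=b=1$. We claim that there are codes on the classes $\mathcal Q_\alpha(K)$, of costs $H_L$, whose twins are within $\varepsilon_L\le1$ in $\mathbb L^2$, and such that

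$$\frac1n\sum_L\big(H_L+N\varepsilon_L^2\big)\lesssim n^{-\gamma}(\log n)^{\bar\kappa}.\tag{4.4}$$

Fix $L$ and write $a=b\eta$, $u=Lw$, $r=L\rho$. Then $w=(\eta/K)^{1/\alpha}$, $T=L\rho/\eta$ and $nV=N\eta\rho$. Condition (3.2) becomes

$$\eta K^{-1/\alpha}\le\rho\le\eta\le1,\qquad N\eta^2\max\big\{w^d,\ w\rho^{(d-1)/2},\ \rho^{(d+1)/2}\big\}\le1.\tag{4.5}$$

*The case $d\ge4$.* For $\eta\in(0,1]$, define $\rho(\eta)$ by

$$N\eta^2\max\{w,\rho(\eta)\}\,\rho(\eta)^{(d-1)/2}=1 .$$

This function is continuous, decreasing, and tends to infinity at $0$. The inequality $\rho(\eta)\ge w^2$ is equivalent to $N\eta^2w^d\le1$. The set of $\eta\le1$ such that $\rho(\eta)\ge\max\{w^2,\eta K^{-1/\alpha}\}$ is therefore an interval $(0,\eta_0]$. For $j\ge0$, put

$$\eta_j=2^{-j}\eta_0,\qquad\rho_j=\min\{\eta_j,\rho(\eta_j)\}.$$

Each pair $(\eta_j,\rho_j)$ satisfies (4.5). Note also that (4.3) equals $N\eta\rho$ when $\rho=\rho(\eta)$.

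We first obtain a uniform accuracy $c\eta_0$ at a cost $\lesssim N\eta_0\rho_0$. If $\eta_0=1$, a constant code will do. Otherwise $\rho(\eta_0)$ equals $w^2$ or $\eta_0K^{-1/\alpha}$. If $\rho(\eta_0)\le\eta_0$, we use the last part of Lemma 3. If $\rho(\eta_0)>\eta_0$, then $\rho(\eta_0)=w^2$, and Lemma 2 applies with a cost $\lesssim w^{-d}=N\eta_0^2$.

We add the code of Lemma 3 for each of the finitely many $j\ge1$ with $\rho_j<\eta_j$. Twins then satisfy

$$|\{|G_1-G_2|>c\eta_j\}|\lesssim\rho_j/\eta_j$$

for all $j\ge1$, this being trivial when $\rho_j=\eta_j$. Splitting the integral according to the size of $|G_1-G_2|$ gives $\|G_1-G_2\|_2^2\lesssim\sum_j\eta_j\rho_j$. Hence

$$H_L+N\varepsilon_L^2\lesssim\sum_{j\ge0}N\eta_j\rho_j,$$

and (4.4) follows from (4.1).

*The case $d\le3$.* Let $\eta$ be the largest number for which (4.5) holds with $\rho=\eta$. If $\eta=1$, we use a constant code. If $N\eta^2=w^{-d}$, we use Lemma 2. If $N\eta^2=w^{-1}\eta^{-(d-1)/2}$, we use Lemma 4. In these cases $H_L+N\varepsilon_L^2\lesssim N\eta^2$.

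In the remaining case, $N\eta^2=\eta^{-(d+1)/2}$. We apply Lemma 3 to

$$\eta_j=2^j\eta,\qquad\rho_j=2^{-j}(j+1)^{-2}\eta,$$

for all $j\ge0$ with $\eta_j\le1$. Twins satisfy $\|G_1-G_2\|_2^2\lesssim\eta^2+\sum_j\eta_j\rho_j\lesssim\eta^2$. As $(d-1)/2\le1$, the total cost is

$$\lesssim\eta^{-(d+1)/2}\sum_{j\ge0}(j+1)^2\min\{1,2^{-j}\eta/w\}^{1/4}\lesssim N\eta^2\log^3(2+\eta/w).$$

Since $\eta/w=r/u$, (4.4) again follows from (4.1).

**Step 2: a dictionary free of parameters.** We say that a set is $\varepsilon$-separated if its elements are at mutual $\mathbb L^2$ distance larger than $\varepsilon$. For integers $k\ge1$ and $i,j,H\ge0$, consider the union of those classes $\mathcal Q_\alpha(2^i)$, $k<\alpha\le k+1$, whose $2^{-j}$-separated subsets all have at most $e^H$ elements.

These classes are nested, because $\|x-y\|_\infty\le1$ on the unit cube. Every finite subset of the union thus lies in one of them. A maximal $2^{-j}$-separated subset of the union has therefore at most $e^H$ elements. We give each of its elements $\psi$ the weight $\Delta(\psi)=2H+k+i+j+2$. Collecting all these sets yields a countable dictionary with $\sum_\psi e^{-\Delta(\psi)}\le1$.

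**Step 3: the estimator.** We use Theorem 6 and Proposition 8 of [Bir06], in the form given in [Sar24, Proposition 4.1]; they hold on a general sample space. Let $(E_m)$ be a countable collection of finite-dimensional subspaces of $\mathbb L^2(\mathbb R^d)$, with weights such that $\sum_me^{-\Delta_m}\le1$. There is then a density estimator satisfying, for a universal $c$,

$$\mathbb E\big[h^2(f,\hat f)\big]\le c\inf_m\Big\{\inf_{g\in E_m}\|\sqrt f-g\|_2^2+\frac{1+\dim E_m+\Delta_m}n\Big\}.\tag{4.6}$$

We tile $[-2,2]^d$ by unit cubes and, for $L=2,4,\dots$, the set $[-2L,2L]^d\setminus[-L,L]^d$ by cubes of side $L$. A model is specified by a point $\nu\in\mathbb Z^d$, an integer $J\ge0$, and a dictionary element $\psi_Q$ for each tile $Q$ of side at most $2^J$. It is the linear span of the $\psi_Q$, each transported to $\nu+Q$ and extended by zero. Its weight is

$$\sum_Q\Delta(\psi_Q)+J+(d+1)\log\big(1+|\nu-\lfloor X_n\rfloor|\big)+c_d,$$

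where $c_d$ ensures the summability condition. We define $\hat f$ by applying (4.6) to $X_1,\dots,X_{n-1}$, conditionally on $X_n$.

Let $f\in\mathscr U^\alpha_q(R,M)$ with $q<\infty$. Take $\nu=\lfloor\mu\rfloor$. The envelope gives $\mathbb E\log(1+|\nu-\lfloor X_n\rfloor|)\lesssim1$. It also gives $J\lesssim\log n$ such that the translated tiles of side larger than $2^J$ carry a mass at most $1/n$.

On a translated tile of side $L$, we have $\sqrt f\lesssim b$. Rescale this tile to the unit cube and divide $\sqrt f$ by $c_1b$, with $c_1$ large enough. We obtain an element of $\mathcal Q_\alpha(2^i)$, where $K/2<2^i\le K$. Step 1 bounds the size of the $\varepsilon_L$-separated subsets of this class by $e^{H_L}$. The dictionary thus contains an element within $2\max\{\varepsilon_L,1/n\}$ of our function, of weight $\lesssim H_L+\log n$. Undoing the rescaling multiplies squared errors by $c_1^2N/n$. Therefore,

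$$\mathbb E\big[h^2(f,\hat f)\big]\lesssim\frac1n\sum_L\big(H_L+N\varepsilon_L^2\big)+\frac{\log^2n}n .$$

When $q=\infty$, $f$ vanishes outside a bounded number of tiles, whose sides are bounded. The same inequality holds, with the code for $L=1$ used on each of them. We conclude by (4.4), since $\gamma<1$. □

### 4.3. Proof of Lemma 2 and a sampling inequality

The argument is that of [KT61], restricted to a tree. There are at most $e^{cm}$ trees with at most $m$ cubes. We record the tree and, for each of its cubes with centre $x_Q$ and side $\ell$, the integers

$$\big\lfloor\partial^\beta G(x_Q)/(K\ell^{\alpha-|\beta|})\big\rfloor,\qquad|\beta|\le k .$$

At the root they take boundedly many values, because the Taylor polynomial of $G$ is $\lesssim K$ on the unit cube. By Taylor's formula, the same is true at any other cube once the integers of its parent are known. The bound for twins is again Taylor's formula. □

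For a cube $Q\subset[0,1]^d$ of side $\ell$, let $Q^*$ be the intersection of $[0,1]^d$ with the concentric cube of side $3\ell$. We write $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$.

**Lemma 5.** *Let $d\ge1$ and $[g]_\alpha\le2K$ on $[0,1]^d$. Then*

$$\ell\sup_{Q^*}|\nabla g|\lesssim\operatorname{osc}_Qg+K\ell^\alpha.\tag{4.7}$$

*Moreover, there is an integer $A$, depending only on $d,\alpha$, with the following property. Cut $Q$ into $A^d$ equal cubes $Q'$. If each $(Q')^*$ contains a point where $|g|\le t$, then $\sup_Q|g|\le2t+K\ell^\alpha$.*

*Proof.* Let $P$ be the Taylor polynomial of $g$ of degree $k$ at the centre of $Q$. On $Q^*$, we have $|g-P|+\ell|\nabla(g-P)|\lesssim K\ell^\alpha$. Equivalence of norms on polynomials modulo constants gives $\ell\sup_{Q^*}|\nabla P|\lesssim\operatorname{osc}_QP$, hence (4.7). The mean value theorem then gives

$$\sup_Q|g|\le t+\frac cA\Big(2\sup_Q|g|+K\ell^\alpha\Big),$$

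and we take $A\ge4c$. □

Applied to cubes of side $K^{-1/\alpha}$, (4.7) shows that

$$|\nabla G|\lesssim K^{1/\alpha}\qquad\text{for }G\in\mathcal Q_\alpha(K).\tag{4.8}$$

### 4.4. Proof of Lemma 3

We use two facts on compact convex sets $C\subset[0,1]^d$. The first is that

$$|\{x\in[0,1]^d:\operatorname{dist}(x,\partial C)\le t\}|\lesssim t.\tag{4.9}$$

The second is the theorem of [Bro76]: for $\delta\le1$, the non-empty ones can be split into $\exp(c\delta^{-(d-1)/2})$ families of Hausdorff diameter at most $\delta$. The empty set forms one more family. Let $\mathcal B(t_0,\delta)$ be the code that records the family of $\{G\ge t\}$ for each $t\in t_0\mathbb Z$. Only $t\in(0,1]$ matters, so its cost is $\lesssim t_0^{-1}\delta^{-(d-1)/2}$.

If $\rho>w$, we take $\mathcal B(\eta,\rho)$. A point where $|G_1-G_2|>\eta$ lies in the symmetric difference of the level sets of $G_1$ and $G_2$ at one of the at most $1/\eta$ recorded levels. By (4.9), each such difference has volume $\lesssim\rho$, and the result follows.

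Suppose now that $\rho\le w$. This covers the two special values of $\rho$ in the lemma. Let $\ell\in(w/2,w]$ be a power of two and $\ell'=\ell/A$. Let $I$ be the smallest integer with $2^I\ge c_0w/\rho$, where $c_0\ge1$ is fixed below. We use jointly the codes

$$\mathcal B(2^i\eta,\,2^{-i}\ell'),\qquad0\le i\le I .$$

Thus the sparser the levels, the more precisely they are recorded. The cost is

$$\lesssim\eta^{-1}w^{-(d-1)/2}\sum_{i=0}^I2^{i(d-3)/2}.$$

The sum is $\lesssim(w/\rho)^{(d-3)/2}$ if $d\ge4$, and $\lesssim\log(2w/\rho)$ if $d\le3$. In both cases the cost is bounded by (4.3).

Let $\mathcal T(G)$ be the tree of dyadic cubes of side at least $\ell$ on which $G$ oscillates by more than $2^I\eta$. The oscillation of $G$ on $Q$ is at most the measure of the set of $t\in[0,1]$ such that $Q$ meets $\partial\{G\ge t\}$. By (4.9), the oscillations on the cubes of side $2^{-j}$ add up to $\lesssim2^{j(d-1)}$. Hence

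$$\operatorname{card}\mathcal T(G)\lesssim\frac{\ell^{-(d-1)}}{2^I\eta}\lesssim w^{-d}\frac\rho\eta.\tag{4.10}$$

Let $G_1,G_2$ be twins and $g=G_1-G_2$. We show that $|g|\lesssim\eta$ on each dyadic cube $Q\notin\mathcal T(G_1)$ of side $\ell$. By (4.10), this proves the first assertion.

Let $Q'$ be one of the $A^d$ subcubes of $Q$, and $o=\operatorname{osc}_{Q'}G_1$. Put $i=0$ if $o<2\eta$. Otherwise, define $i$ by $2^i\eta\le o<2^{i+1}\eta$. Then $i\le I$. Since $K\ell^\alpha\le\eta$, (4.7) gives $|\nabla G_1|\lesssim2^i\eta/\ell'$ on $(Q')^*$. So

$$|G_1(x)-G_1(y)|\le c_1\eta\qquad\text{if }x\in Q'\text{ and }|x-y|\le2^{-i}\ell'.\tag{4.11}$$

Moreover, for each real $z$ there are $x\in Q'$ and $t\in2^i\eta\mathbb Z$ with $|G_1(x)+z-t|\le\eta$. This is clear for $i=0$, and follows from the intermediate value theorem for $i\ge1$.

Take $z=-\eta$, so that $G_1(x)-2\eta\le t\le G_1(x)$. As $G_1,G_2$ are twins, some $y$ within $2^{-i}\ell'$ of $x$ satisfies $G_2(y)\ge t$. By (4.11), $g(y)\le(c_1+2)\eta$.

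Take now $z=(c_1+2)\eta$, and call $x',t'$ the resulting point and level. Then

$$G_1(x')+c_1\eta<t'\le G_1(x')+(c_1+3)\eta .$$

By (4.11), $\{G_1\ge t'\}$ has no point within $2^{-i}\ell'$ of $x'$. Hence $G_2(x')<t'$ and $g(x')\ge-(c_1+3)\eta$.

The segment $[y,x']\subset(Q')^*$ therefore contains a point where $|g|\le(c_1+3)\eta$. Lemma 5 gives $|g|\lesssim\eta$ on $Q$, as claimed.

It remains to prove the uniform bounds. If $\rho=\eta K^{-1/\alpha}$, (4.8) shows that the oscillation on a cube of side $\ell$ is $\lesssim\eta w/\rho$. For $c_0$ large enough, no such cube belongs to $\mathcal T(G_1)$. If $\rho=w^2$, we add the code of Lemma 2 for the trees $\mathcal T(G)$, which controls $g$ on the remaining cubes. Its cost is $\lesssim w^{2-d}/\eta$ by (4.10), and this is the value of (4.3) when $d\ge4$. □

### 4.5. Proof of Lemma 4

We define a random set $S(m)$ made of $dm$ segments that cross the unit cube, $m$ of them parallel to each axis. If $d=2$, they form a regular grid of mesh $1/m$ with a uniform random shift. If $d=3$, their base points are independent and uniform on the faces. The next lemma is proved at the end of this section.

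**Lemma 6.** *For $d\in\{2,3\}$ and any compact convex set $C\subset[0,1]^d$,*

$$\mathbb E\,|C\setminus\operatorname{conv}(C\cap S(m))|\lesssim m^{-2/(d-1)}.$$

Let $B\ge2$ be a constant fixed below. For all $j\ge0$ such that $B^j\eta\le1$, put

$$\eta_j=B^j\eta,\quad\rho_j=B^{-j}(j+1)^{-4}\eta,\quad m_j=\lceil\rho_j^{-(d-1)/2}\rceil,\quad w_j=(\eta_j/K)^{1/\alpha}.$$

Our aim is a cost $\lesssim m_0/w_0$.

Let $S_j$ be a copy of $S(m_j)$, and let $\ell_j\in(w_j/2,w_j]$ be a power of two. On each segment of $S_j$, place points with spacing $\ell_j/A$ and a uniform random offset, where $A$ is given by Lemma 5 in dimension one. We obtain a set $P_j$ of $N_j\asymp m_j/w_j$ points, such that $\mathbb E\sum_{x\in P_j}g(x)=N_j\int g$ for any fixed $g\ge0$. The pairs $(S_j,P_j)$ are drawn independently.

For $G\in\mathcal Q_\alpha(K)$, define, with $\sup\emptyset=0$,

$$e_j^G(x)=G(x)-\sup\big\{t\in[0,1]:x\in\operatorname{conv}(\{G\ge t\}\cap S_j)\big\}\ge0 .$$

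If $G'\ge0$ is unimodal and $t\ge0$, convexity of its level sets shows that

$$G'\ge G-t\ \text{ on }S_j\quad\Longrightarrow\quad G'\ge G-t-e^G_j\ \text{ on }[0,1]^d.\tag{4.12}$$

Integrating Lemma 6 over the levels of $G$ gives $\mathbb E\int e_j^G\lesssim\rho_j$. By Markov's inequality and a union bound, there is $c_2$ such that each $G$ satisfies, with probability at least $1/2$,

$$\int e_j^G\le c_2(j+1)^2\rho_j\quad\text{and}\quad\sum_{x\in P_{j+1}}e_j^G(x)\le c_2(j+1)^2N_{j+1}\rho_j\tag{4.13}$$

for all $j$ for which these quantities are defined.

Let $\mathcal P$ be a finite subset of $\mathcal Q_\alpha(K)$. We fix a realization for which (4.13) holds on a subset $\mathcal P'$ containing at least half of $\mathcal P$. We build a code on $\mathcal P'$ in stages, so that functions with the same record up to stage $j$ differ by at most $c_1\eta_j$ on $S_j$.

At stage $0$, we apply Lemma 2 in dimension one on each segment of $S_0$. The cost is $\lesssim m_0/w_0$. This stage fixes $c_1$, which we take at least $3$. We set $B=2c_1$.

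At stage $j\ge1$, let $\underline G$ be the pointwise minimum of the members of $\mathcal P'$ that have the same record as $G$ so far. It is unimodal and is determined by that record. By (4.12),

$$0\le G-\underline G\le e^G_{j-1}+\eta_j/2 .$$

We record the non-negative integers

$$z_x=\big\lfloor(G(x)-\underline G(x))/\eta_j\big\rfloor,\qquad x\in P_j .$$

Functions with the same record now differ by at most $\eta_j$ on $P_j$. By Lemma 5, they differ by at most $3\eta_j$ on $S_j$, as required.

If $z_x\ge1$, then $e^G_{j-1}(x)\ge z_x\eta_j/2$. Therefore, by (4.13),

$$\sum_{x\in P_j}z_x\le Z_j:=2c_2j^2N_j\rho_{j-1}/\eta_j\asymp j^{-2}B^{-2j}N_j .$$

There are at most $\big(e(1+N_j/Z_j)\big)^{Z_j}$ such vectors, so stage $j$ costs $\lesssim jZ_j$. Since $d\le3$, we have $N_j\lesssim B^j(j+1)^4m_0/w_0$. The total cost is thus

$$\lesssim\frac{m_0}{w_0}\Big(1+\sum_{j\ge1}j^3B^{-j}\Big)\lesssim K^{1/\alpha}\eta^{-s}.$$

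Let $G_1,G_2\in\mathcal P'$ be twins. By (4.12), $|G_1-G_2|\le c_1\eta_j+e_j^{G_1}+e_j^{G_2}$ for each $j$. By (4.13),

$$|\{|G_1-G_2|>2c_1\eta_j\}|\lesssim(j+1)^2\rho_j/\eta_j .$$

As $|G_1-G_2|\le1$ and the last $\eta_j$ exceeds $1/B$, we deduce

$$\|G_1-G_2\|_2^2\lesssim\eta^2+\sum_j(j+1)^2\eta_j\rho_j\lesssim\eta^2 .$$

If $\mathcal P$ is $c_3\eta$-separated with $c_3$ large enough, the code is therefore injective on $\mathcal P'$. Hence $\log\operatorname{card}\mathcal P\lesssim K^{1/\alpha}\eta^{-s}$. Mapping each function to a nearest element of a maximal $c_3\eta$-separated set gives the required code. □

*Proof of Lemma 6.* We may assume that $C$ has non-empty interior. Write $S=S(m)$ and $P=\operatorname{conv}(C\cap S)$.

Let $d=2$. If $S$ misses the interior of $C$, then $|C|\le m^{-2}$. Otherwise $P$ is a polygon, possibly a segment, with vertices on $\partial C$. The set $C\setminus P$ is the union of the caps cut off by its sides. Each cap is convex and misses $S$, so it lies in a cell of the grid.

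Let $\phi$ be the angle through which the normal to $C$ turns along the open arc of a cap. If $\phi\le\pi/2$, the cap lies in a triangle whose base has length at most $\sqrt2/m$ and whose base angles add up to $\phi$. Its area is $\lesssim\phi m^{-2}$. This bound is trivial if $\phi>\pi/2$. The angles add up to at most $2\pi$, which proves the result.

Let $d=3$. We adapt the orthant argument used for random polytopes [BL88]. We count caps by duality, in the spirit of [AFM12], but by means of a barrier function. By [NN94, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2], there is a $C^2$ function $\Phi$ on the interior of $C$, with positive definite Hessian, such that

$$\mathcal E_x=\{y:(y-x)^\top\nabla^2\Phi(x)(y-x)\le1\}\subset C,\qquad\sup_{y\in C}\langle\nabla\Phi(x),y-x\rangle\le\vartheta,$$

where $\vartheta$ is universal. Let $\delta(x)=\operatorname{dist}(x,\partial C)$, so that $|\nabla\Phi(x)|\le\vartheta/\delta(x)$. The smallest semi-axis of $\mathcal E_x$ is at most $\delta(x)$. The product $p(x)$ of the other two thus satisfies

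$$p(x)^{-2}\le\delta(x)^2\det\nabla^2\Phi(x).$$

The principal planes cut $\mathcal E_x$ into eight closed octants. If $S$ meets all of them, no plane strictly separates $x$ from $C\cap S$, so $x\in P$. Each octant contains a planar set of area $\pi p(x)/4$, one of whose coordinate projections has area $\gtrsim p(x)$. Hence

$$\mathbb P(x\notin P)\le8e^{-cmp(x)}\lesssim m^{-2}\delta(x)^2\det\nabla^2\Phi(x).$$

The map $\nabla\Phi$ is injective and sends $\{\delta\ge t\}$ into a ball of radius $\vartheta/t$. A change of variables gives

$$\int_{t\le\delta<2t}\mathbb P(x\notin P)\,\mathrm dx\lesssim m^{-2}t^2\,t^{-3}.$$

We sum over $t=2^i/m$, $i\ge0$, and bound $|\{\delta<1/m\}|$ by (4.9). Both contributions are $\lesssim1/m$. □

### 4.6. Proof of Theorem 3.2

In this section the constants depend only on $d,\alpha,q$.

**Lemma 7.** *Let $(L_i,T_i,a_i)$ be finitely many admissible triples, with $L_{i+1}\ge4L_i$. For $R\ge R_0$ and $M\ge M_0$,*

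$$\mathcal R\big(\mathscr U^\alpha_q(R,M)\big)\gtrsim\sum_ia_i^2T_iL_i^{d-1}.$$

The theorem follows from Lemmas 1 and 7. If $\kappa=0$, we take the single optimal triple. If $\kappa=1$, the abscissa $x$ ranges over an interval $[x_1,x_2]$ on $F$, with $x_1<x_2$. We take one optimal triple for each $L_i=4^in^{x_1}\le n^{x_2}$, $i\ge0$. There are $\gtrsim\log n$ of them. □

*Proof of Lemma 7.* Let $\Psi$ be a non-increasing $C^\infty$ function, equal to $1$ on $(-\infty,0]$, to $1-t/3$ for $t\in[1,2]$, and to $0$ on $[3,\infty)$. Put

$$g_0(x)=\Psi(4|x|^2)+\sum_ib_i\,\Psi\Big(\frac{|x|^2-L_i^2}{L_iT_i}\Big).$$

This is a non-increasing function of $|x|$. It is at most $c(1+|x|)^{-q}$, with $c$ depending only on $q$. When $q=\infty$, it is at most $2\,\mathbb 1_{|x|\le2}$. For $1\le j\le k+1$, the derivatives of order $j$ of the $i$th term are $\lesssim b_iT_i^{-j}$. They are supported in the disjoint sets $\{L_i\le|x|\le2L_i\}$. Since $b_i\le T_i^\alpha$, we get $[g_0]_\alpha\lesssim1$.

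*The perturbations.* Fix a triple and drop its index. The annulus

$$\mathcal A=\{L^2+LT<|x|^2<L^2+2LT\}$$

has width at least $T/4$. On it, $g_0\ge b/3$ and $\nabla g_0(x)=-\chi x$, where $\chi=2a/(3Lr)$. Set $\sigma=\max\{u,r\}$ and $\tau=\max\{u,\sqrt{Lr}\}$. Admissibility gives

$$\sigma\le T,\qquad\sigma\le\tau\le L,\qquad Lr\le\tau^2\le L\sigma,\qquad na^2\sigma\tau^{d-1}\le1.\tag{4.14}$$

For $p\in\mathcal A$, use an orthonormal basis whose first vector is $p/|p|$, and define

$$\varphi_p(p+y)=\epsilon a\,\varphi(y_1/\sigma,\,y_2/\tau,\dots,y_d/\tau).$$

Here $\epsilon$ is a small constant, and $\varphi\ne0$ is a fixed $C^\infty$ function, odd in its second variable and supported in the ball of radius $1/100$. By (4.14), a point $x$ of the support of $\varphi_p$ satisfies

$$\big||x|-|p|\big|\le\sigma/50,\qquad|x-p|\le\tau/100 .$$

Take concentric spheres whose radii are $\sigma/20$ apart, and a maximal set of points $\tau/20$ apart on each. This yields $\gtrsim TL^{d-1}/(\sigma\tau^{d-1})$ points $p$ for which the supports are disjoint and contained in $\mathcal A$.

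We do this for each triple. For signs $\delta_p\in\{-1,1\}$, put

$$g_\delta=g_0+\sum_p\delta_p\varphi_p .$$

For $\epsilon$ small, $0\le g_\delta\le2g_0$. Since $a\le\sigma^\alpha\le\tau^\alpha$, we also have $[g_\delta]_\alpha\lesssim1$.

*Unimodality.* On the support of $\varphi_p$, we use $a/\sigma\lesssim\chi L$ and $a/\tau^2\lesssim\chi$. For $\epsilon$ small, they give

$$|\partial_1g_\delta|\ge\chi L/2,\qquad|\partial_jg_\delta|\lesssim\chi\tau\quad(j\ge2).$$

A unit vector $e$ orthogonal to $\nabla g_\delta$ thus has $|e_1|\lesssim\tau/L\le\sigma/\tau$. The second derivative in this direction satisfies, for $\epsilon$ small,

$$\partial_e^2g_\delta\le-\chi+c\epsilon a\Big(\frac{|e_1|}\sigma+\frac1\tau\Big)^2\le-\chi+c'\epsilon\frac a{\tau^2}<0.\tag{4.15}$$

Suppose that, on some segment, the minimum of $g_\delta$ is smaller than its values at both ends. Let $\Gamma$ be a connected component of the set of minimizers on this segment. By (4.15), $\Gamma$ meets the support of no $\varphi_p$, so $g_\delta=g_0$ near $\Gamma$. On each side of $\Gamma$, and arbitrarily close to it, $g_\delta$ takes a larger value than on $\Gamma$. This contradicts the unimodality of $g_0$. Hence $g_\delta$ is unimodal.

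*Conclusion.* By symmetry, $\int g_0\varphi_p=0$. So $Z=\int g_\delta^2$ does not depend on $\delta$, and

$$\int\Psi^2(4|x|^2)\,\mathrm dx\le Z\lesssim1 .$$

The densities $f_\delta=g_\delta^2/Z$ therefore belong to $\mathscr U^\alpha_q(R_0,M_0)$, with $R_0,M_0$ as in the theorem.

If $\delta$ and $\delta'$ differ only at $p$, (4.14) gives

$$h^2(f_\delta,f_{\delta'})=2\|\varphi_p\|_2^2/Z\lesssim\epsilon^2/n .$$

For $\epsilon$ small, the laws of the two samples are within $1/2$ in total variation. On the support of $\varphi_p$, the squared $\mathbb L^2$ distances from any function to $\sqrt{f_\delta}$ and to $\sqrt{f_{\delta'}}$ add up to at least $2\|\varphi_p\|_2^2/Z$. We average over $\delta$ and sum over the disjoint supports, as in Assouad's lemma [Tsy08]. The minimax risk is then

$$\gtrsim\sum_p\|\varphi_p\|_2^2\gtrsim\sum_ia_i^2T_iL_i^{d-1}.\qquad\square$$

### 4.7. Proof of the results of Section 2

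Theorem 2.1 is the case $q=\infty$ of Theorems 3.1 and 3.2.

The upper bound of Proposition 2.2 is Lemma 4 when $d\le3$. When $d\ge4$, it is the last part of Lemma 3 with $K=1$ and $\rho=\eta$.

For the lower bound, take the functions $g_\delta$ of Section 4.6 with $L=T=b=1$ and $a$ small. Since $\alpha\le2$, we have $\sigma=a^{1/\alpha}$ and $\tau=a^{1/2}$, so there are $\asymp a^{-s}$ signs. The Varshamov–Gilbert lemma [Tsy08, Lemma 2.9] provides $\exp(ca^{-s})$ of these functions at mutual $\mathbb L^2$ distance $\gtrsim a$. They belong to $\mathcal Q_\alpha(1)$ once $[-2,2]^d$ is rescaled to the unit cube and they are multiplied by a small constant. □
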